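# A Short Proof of the Error Estimate for Geometric Optics Approximation Sampling: The Sharp Smoothing Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sun and Zheng bound the maximum mean discrepancy between a target measure and the output of their Geometric Optics Approximation Sampling (GOAS) by four terms, one of order $e^{-1/\lambda}$ in the softmin parameter $\lambda$. We give a short proof of an estimate that holds for every realization and whose smoothing term is of order $\lambda$ for bounded source densities. It implies their inequality, under their hypotheses, with constants independent of $\lambda$ and of the stopping tolerance. One constant depends on the number of rays, and this cannot be avoided. A reflector made of two ellipses attains the order $\lambda$, so the inequality is false if its constants must be independent of all three numerical parameters. The proof rests on one Hilbert space identity and on counting the zeros of a trigonometric polynomial of degree two.

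**Keywords:** near-field reflector, softmin smoothing, maximum mean discrepancy

## 1 Introduction

A transport sampler produces independent samples by applying a fixed map to draws from a simple source measure $\mu_s$. In the GOAS method of Sun and Zheng [8], this map is reflection in a mirror. The target $\mu_t$ is replaced by a measure $\mu_t^K$ with $K$ atoms. A mirror is assembled from $K$ hyperellipsoids, following Kochengin and Oliker [5], so that it reproduces the weights of the atoms up to a tolerance $\epsilon$. Its creases are then rounded by a softmin with parameter $\lambda$. A far-field version is developed in [9].

The main theorem of [8], Theorem 4.1 there, concerns the maximum mean discrepancy (MMD) $d_k$ of a universal Lipschitz kernel bounded by $\kappa^2$. It asserts that

$$
\mathbb E\, d_k(\mu_{\rm GOAS},\mu_t)\le \frac{\kappa}{\sqrt N}+C_1\bigl(\lambda e^{-1/\lambda}+e^{-1/\lambda}\bigr)+C_2\epsilon+\mathbb E\, d_k(\mu_t^K,\mu_t), \tag{1.1}
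$$

where $N$ is the number of traced rays. The dependence of $C_1$ and $C_2$ is not specified.

The argument in [8], the only one we know of, passes through an empirical source measure, a pullback kernel, and separate estimates for normals, directions and ray lengths. Three of its steps are not justified as written. Lemma C.5 there treats the gap between the two lowest hyperellipsoids as if it were at least $1$, although it vanishes on every crease. Lemma C.4 takes the unit ball of the kernel space to be uniformly Lipschitz, which fails for the permitted kernel $e^{-|s-t|}$ (compare [11, Proposition 2]). The last step applies a bound for independent samples to a kernel that depends on those samples.

We instead compare the smoothed and unsmoothed maps directly under $\mu_s$. Their difference is controlled by terms $|\nabla u|e^{-|u|/\lambda}$, where $u$ is the difference of two polar radii. On a circle, $u$ is constant or takes each value at most four times, so each term has integral $O(\lambda)$. Expanding a square transfers this bound to the MMD.

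The closest earlier work concerns semidiscrete entropic optimal transport, where smoothing is known to act in layers of width $\lambda$ around the cell boundaries [1, 3, 6]. Sadhu, Goldfeld and Kato [7, Lemma 1(i)] integrate over these layers by the coarea formula when $u$ is affine. Our count of level crossings, a classical device of integral geometry, adapts that step to hyperellipsoids. Our counterexample is an optical version of the two-point example in [1, Section 3] and [6, Example 3.5]. The polyhedral structure of the cells is known from [2]. The pointwise softmin inequalities are essentially those of [8, Theorem 3.1], and are reproved here.

Our contributions are the following.

- We prove an error estimate for every realization and deduce (1.1), with $C_2=\kappa\sqrt K$ and $C_1$ independent of $\lambda$ and $\epsilon$. Under the unit gap used implicitly in [8], $C_1$ is also independent of $N$.
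- We show that, without such a gap, **(1.1) is false for constants independent of $\lambda$, $\epsilon$ and $N$**. The correct uniform smoothing rate for bounded source densities is $\lambda$.
- The stopping test in the hypothesis of (1.1) uses exact cell masses, while the implementation uses ray-traced ones. We treat that variant separately. It is the only place where we use empirical process theory.

Sections 2 and 3 describe the reflection map and its smoothing. Section 4 states the error estimates, Section 5 gives the counterexample, and Section 6 discusses their scope. The appendix contains all proofs. The proof of (1.1) consists of Sections A.1 and A.2.

## 2 Reflector-induced transport maps

This section fixes the geometric setting, which is that of [8].

### 2.1 Source and target measures

Let $\Gamma$ be a compact subset of the open upper hemisphere of $S^n$, and let $\sigma$ be surface measure. Let $\Omega$ be a compact subset of the plane $\{z_{n+1}=h\}$, where $h<0$. The source is $\mu_s=I\sigma$ with $I\in L^1(\Gamma)$, and the target $\mu_t$ has a density on $\Omega$. Their common mass only rescales the MMD, so we take it to be $1$.

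### 2.2 Reflection map

The surface $\{\rho(x)x\}$ has normal $\nabla\rho-\rho x$, where $\nabla$ is the gradient on $S^n$. The ray emitted in direction $x$ therefore meets the target plane at $F(x,\rho(x),\nabla\rho(x))$, where

$$
F(x,r,p)=rx+\frac{h-rx_{n+1}}{y_{n+1}}\,y,\qquad y=x-2(x\cdot\upsilon)\upsilon,\qquad \upsilon=\frac{p-rx}{|p-rx|}. \tag{2.1}
$$

The map $F$ is smooth on the open set $U\subset\mathbb R^{2n+3}$ where $p\ne rx$ and $y_{n+1}\neq0$.

The hyperellipsoid with foci $0$ and $z\in\Omega$ and focal parameter $d>0$ has polar radius

$$
f_z(x;d)=\frac{d}{1-q\,x\cdot z/|z|},\qquad q=\sqrt{1+\frac{d^2}{|z|^2}}-\frac d{|z|}\in(0,1).
$$

Thus $1/f_z$ is affine in $x$ and positive on $S^n$. Confocal hyperellipsoids are nested, so $f_z$ is strictly increasing in $d$. By the focal property, each ray $x\in\Gamma$ is reflected from a point of positive height down to $z$. Hence

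$$
(x,f_z,\nabla f_z)\in U\qquad\text{and}\qquad F(x,f_z,\nabla f_z)=z. \tag{2.2}
$$

## 3 GOAS implementation

We recall the construction of the sampler and then estimate the effect of smoothing.

### 3.1 Supporting hyperellipsoid construction

Let $\mu_t^K=\sum_{i=1}^Kw_i\delta_{z_i}$ be a probability measure on distinct points of $\Omega$. The design $(z_i,w_i)_{i\le K}$ may be random.

A vector $d=(d_1,\dots,d_K)$ is *admissible* if $d_1=\alpha\max_i|z_i|$ and $c_ld_1\le d_i\le c_rd_1$. Here $\alpha>1$ is fixed, and $c_l\le1\le c_r$ are the constants of [8, (3.10)]. These bounds keep every $d_i$ in an interval $[d_-,d_+]\subset(0,\infty)$ determined by $\alpha$, $\Gamma$ and $\Omega$. All focal vectors below are admissible.

Write $f_i=f_{z_i}(\cdot\,;d_i)$. The cell $V_i(d)\subset\Gamma$ is the set where $i$ is the first index attaining $\min_jf_j$. Ties form a $\sigma$-null set, since $1/f_i-1/f_j$ is a nonzero affine function for $i\ne j$. On $V_i(d)$, define the unsmoothed map and the gap by

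$$
T=z_i,\qquad \tau=\min_{j\ne i}(f_j-f_i).
$$

With $G_i(d)=\mu_s(V_i(d))$, we have $T_\sharp\mu_s=\sum_iG_i(d)\delta_{z_i}$. The number $\epsilon$ in (1.1) is the tolerance in the stopping test [8, (3.9)],

$$
|G(d)-w|\le\epsilon, \tag{3.1}
$$

where the norm is Euclidean.

### 3.2 Softmin smoothing

For $0<\lambda<1$, set

$$
\rho_\lambda=-\lambda\log\sum_{i=1}^Ke^{-f_i/\lambda},\qquad T_\lambda(x)=F\bigl(x,\rho_\lambda(x),\nabla\rho_\lambda(x)\bigr),\qquad \mu_{\rm GOAS}=(T_\lambda)_\sharp\mu_s .
$$

As in [8, Theorem 4.1], we assume that $T_\lambda$ maps $\Gamma$ into $\Omega$. The coordinate formula for $T_\lambda$ in [8] contains a sign misprint; see Remark 5.1.

**Lemma 3.1 (Smoothing error).** *There is a constant $C$, depending only on $K,\alpha,\Gamma,\Omega$, such that*

$$
|T_\lambda-T|\le Ce^{-\tau/\lambda}\ \text{ on }\Gamma,\qquad\qquad \int_\Gamma|T_\lambda-T|\,\mathrm d\sigma\le C\lambda .
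$$

The constant does not involve the spacing of the $z_i$, so it is the same for all realizations of a random design.

## 4 Error analysis

Let $k$ be a positive definite kernel on $\Omega$, with reproducing kernel Hilbert space $\mathcal H_k$ and norm $\|\cdot\|$. The mean embedding of a measure $\nu$ is $m(\nu)=\int k(z,\cdot)\,\mathrm d\nu(z)$. It satisfies $\langle g,m(\nu)\rangle=\int g\,\mathrm d\nu$ for $g\in\mathcal H_k$, and the MMD is $d_k(\nu,\nu')=\|m(\nu)-m(\nu')\|$ [4]. We keep the assumptions of [8]:

- **(A1)** $k(z,z)\le\kappa^2$ on $\Omega$.
- **(A2)** $\mathcal H_k$ is dense in $C(\Omega)$.
- **(A3)** $k$ is $L_k$-Lipschitz in each variable.

From now on, constants may depend on the *data* $K,\alpha,\Gamma,\Omega,\mu_s,\mu_t,k$. Any further dependence is stated.

### 4.1 The main estimate

To cover all integrable source densities, put

$$
\omega(\lambda)=\inf_{H>0}\Bigl\{H\lambda+\int_\Gamma(I-H)_+\,\mathrm d\sigma\Bigr\}.
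$$

This function is nondecreasing and tends to $0$ with $\lambda$. If $I$ is bounded, then $\omega(\lambda)\le\|I\|_\infty\lambda$.

**Theorem 4.1 (Error estimate).** *Under (A1)–(A3), there is a constant $C_0$ such that, for every design, every $d$ and every $\lambda\in(0,1)$,*

$$
d_k(\mu_{\rm GOAS},\mu_t)\le C_0\min\Bigl\{\omega(\lambda),\int_\Gamma e^{-\tau/\lambda}\,\mathrm d\mu_s\Bigr\}+d_k(T_\sharp\mu_s,\mu_t^K)+d_k(\mu_t^K,\mu_t). \tag{4.1}
$$

*If (3.1) holds, the middle term is at most $\kappa\sqrt K\,\epsilon$.*

**Corollary 4.2 (The inequality of Sun and Zheng).** *Assume (A1)–(A3) and (3.1). Then (1.1) holds for all $N\ge1$, $\lambda\in(0,1)$ and $\epsilon>0$, with $C_2=\kappa\sqrt K$ and with $C_1$ depending only on the data and $N$. If almost surely $\tau\ge1$ holds $\mu_s$-almost everywhere, one may take $C_1=C_0$.*

*Remark 4.1.* The first assertion does not give exponential convergence. It holds because $\kappa/\sqrt N$ absorbs the smoothing error for small $\lambda$. One may absorb that error into $\epsilon$ instead. The same proof then gives $C_2=\kappa\sqrt K+1$, with $C_1$ depending on $\epsilon$ but not on $N$ or $\lambda$.

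### 4.2 Ray-traced masses

Let $\mu_s^N$ be the empirical measure of $N$ independent rays with law $\mu_s$, drawn independently of the design. Put $\widetilde G_i(d)=\mu_s^N(V_i(d))$. The implementation in [8] fits $d$ to a fixed set of rays, so that $d$ depends on them and satisfies

$$
|\widetilde G(d)-w|\le\epsilon \tag{4.2}
$$

in place of (3.1). Estimate (4.1) still applies, and only its middle term needs a new bound.

**Proposition 4.3 (Reused rays).** *Assume (A1)–(A3), and let $d$ be any random vector satisfying (4.2) almost surely.*

*(i) With $C_2=\kappa\sqrt K$ and $C_3=C(n,K)\kappa$,*

$$
\mathbb E\,d_k(T_\sharp\mu_s,\mu_t^K)\le \frac{C_3}{\sqrt N}+C_2\epsilon. \tag{4.3}
$$

*(ii) Suppose that $\operatorname{supp}\mu_s$ is connected and all $w_i$ are positive. Then there are $C_3<\kappa$, $C_2$ and $N_0$, depending on the data and the law of the design, such that (4.3) holds for $N\ge N_0$. For these $N$, (1.1) holds with $C_1$ independent of $\lambda$ and $\epsilon$.*

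## 5 An analytical example

We now show that the order $\lambda$ in Theorem 4.1 is attained. Take $n=1$ and $h=-1$, and identify the target line with $\mathbb R$. Write $x=(\sin\theta,\cos\theta)$, and let $\mu_s$ be uniform on $\Gamma=\{|\theta|\le\theta_0\}$. Let $\mu_t$ be uniform on $\Omega=[-2,2]$, and choose

$$
\mu_t^K=\tfrac12(\delta_1+\delta_{-1}),\qquad d_1=d_2=\tfrac74,\qquad k(s,t)=e^{st}.
$$

The kernel satisfies (A1)–(A3), since it is smooth and $\mathcal H_k$ contains the polynomials. The vector $d$ is admissible with $\alpha=7/(4\sqrt2)>1$, and

$$
f_1=\frac7{4+\cos\theta-\sin\theta},\qquad f_2=\frac7{4+\cos\theta+\sin\theta}. \tag{5.1}
$$

By symmetry $G(d)=w$, so (3.1) holds for every $\epsilon>0$.

**Theorem 5.1 (Sharpness).** *Fix a sufficiently small $\theta_0>0$. There is $c>0$ such that, for all small $\lambda$, the map $T_\lambda$ sends $\Gamma$ into $\Omega$ and*

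$$
d_k(\mu_{\rm GOAS},\mu_t)\ge d_k(\mu_t^K,\mu_t)+c\lambda. \tag{5.2}
$$

*Consequently (1.1) fails for any $C_1,C_2$ independent of $\lambda$, $\epsilon$ and $N$. It also fails if $d_2$ is chosen by any procedure that achieves (3.1) or (4.2).*

*Remark 5.1.* The minus sign between $x$ and the fraction in the large parentheses of [8, (3.18)] should be a plus. As printed, that formula makes the ellipse $f_1$ send the vertical ray to $1/6$ rather than to its focus $1$. We use the reflection law (2.1), from which the formula is derived.

## 6 Discussion and conclusions

### 6.1 Discussion

The unit gap in Corollary 4.2 is restrictive. If $\operatorname{supp}\mu_s$ is connected and two cells carry mass, the continuous function $\tau$ vanishes somewhere on the support. The relevant uniform bound is then $\omega(\lambda)$.

As in [8], our constants depend on $K$, and the inclusion $T_\lambda(\Gamma)\subset\Omega$ is a hypothesis. For the ray-traced test (4.2), we obtain the rate $N^{-1/2}$ in general, but the coefficient $\kappa$ only under the conditions of Proposition 4.3(ii). Our rays have law $\mu_s$, as in the proof in [8]. This agrees with the estimator [8, (3.13)] for the uniform sources used in its experiments.

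### 6.2 Conclusions

For a bounded source density and the stopping test (3.1), the GOAS error exceeds the discretization error by at most $C\lambda+\kappa\sqrt K\epsilon$, and the order in $\lambda$ is optimal. Inequality (1.1) holds when $C_1$ may depend on $N$ or on $\epsilon$. It does not hold with fully uniform constants.

## Appendix A. Proof details

### A.1 Proof in Section 3

**Proof of Lemma 3.1.** The triples $(x,f_z(x;d),\nabla f_z(x;d))$ with $x\in\Gamma$, $z\in\Omega$ and $d\in[d_-,d_+]$ form a compact set $J$. By (2.2), $J\subset U$ and $F(J)\subset\Omega$. Choose $r_0>0$ so that the closed $r_0$-neighborhood of $J$ lies in $U$. Then

$$
|F(\xi')-F(\xi)|\le C|\xi'-\xi|\qquad\text{whenever }\xi\in J\text{ and }F(\xi')\in\Omega .
$$

For $|\xi'-\xi|\le r_0$ this is the mean value inequality. Otherwise, bound the left side by $\operatorname{diam}\Omega$.

Put $u_{ij}=f_j-f_i$. From the definition of $\rho_\lambda$,

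$$
f_i-\rho_\lambda=\lambda\log\Bigl(1+\sum_{j\ne i}e^{-u_{ij}/\lambda}\Bigr),\qquad 
\nabla\rho_\lambda-\nabla f_i=\frac{\sum_{j\ne i}e^{-u_{ij}/\lambda}\,\nabla u_{ij}}{1+\sum_{j\ne i}e^{-u_{ij}/\lambda}} .
$$

On $V_i(d)$ we have $T=F(x,f_i,\nabla f_i)$ and $u_{ij}\ge\tau\ge0$ for $j\ne i$. Hence

$$
|T_\lambda-T|\le C\sum_{j\ne i}\bigl(\lambda+|\nabla u_{ij}|\bigr)e^{-|u_{ij}|/\lambda}\qquad\text{on }V_i(d).
$$

The gradients are bounded because $J$ is compact, which proves the first claim. For the second, it suffices to show that each $u=u_{ij}$ satisfies

$$
\int_{S^n}|\nabla u|\,e^{-|u|/\lambda}\,\mathrm d\sigma\le C(n)\lambda. \tag{A.1}
$$

Let $R_\theta$ be the rotation generated by $X_{ab}=x_a\partial_b-x_b\partial_a$. Fix $x\in S^n$ and put $\varphi(\theta)=u(R_\theta x)$. Since $1/f_i$ and $1/f_j$ are affine, $\varphi=1/A-1/B$ for positive trigonometric polynomials $A,B$ of degree at most one. The equation $\varphi=t$ reads $B-A-tAB=0$, which has degree at most two. So $\varphi$ is constant or takes each value at most four times on $[0,2\pi)$. In either case, changing variables gives

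$$
\int_0^{2\pi}|\varphi'|\,e^{-|\varphi|/\lambda}\,\mathrm d\theta\le4\int_{\mathbb R}e^{-|t|/\lambda}\,\mathrm dt=8\lambda .
$$

Integrating in $x$ and using the rotation invariance of $\sigma$, we obtain

$$
2\pi\int_{S^n}|X_{ab}u|\,e^{-|u|/\lambda}\,\mathrm d\sigma\le8\lambda\,\sigma(S^n).
$$

Lagrange's identity gives $|\nabla u|^2=\sum_{a<b}(X_{ab}u)^2$, so $|\nabla u|\le\sum_{a<b}|X_{ab}u|$. Summing over $a<b$ proves (A.1). ∎

### A.2 Proofs in Section 4.1

**Proof of Theorem 4.1.** Put

$$
a=m(\mu_{\rm GOAS})-m(T_\sharp\mu_s),\qquad v=m(\mu_t^K)-m(\mu_t).
$$

The norm $\|v\|$ is a continuous function of the design on the compact product of $\Omega^K$ and the simplex. It never vanishes, because $\mu_t$ has no atoms and $m$ is injective by (A2). Hence $\|v\|\ge\delta$ for a constant $\delta>0$.

By (A3), the embedding of a probability measure is $L_k$-Lipschitz. Thus $g=a+2v$ is $6L_k$-Lipschitz, and

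$$
\|a+v\|^2-\|v\|^2=\langle g,a\rangle=\int_\Gamma(g\circ T_\lambda-g\circ T)\,\mathrm d\mu_s\le6L_k\eta,
\qquad \eta:=\int_\Gamma|T_\lambda-T|\,\mathrm d\mu_s .
$$

It follows that $\|a+v\|\le\|v\|+3L_k\eta/\delta$. By the triangle inequality,

$$
d_k(\mu_{\rm GOAS},\mu_t)\le\frac{3L_k}{\delta}\,\eta+d_k(T_\sharp\mu_s,\mu_t^K)+d_k(\mu_t^K,\mu_t).
$$

The first part of Lemma 3.1 gives $\eta\le C\int e^{-\tau/\lambda}\,\mathrm d\mu_s$. The second part gives $\eta\le C\omega(\lambda)$, since $I\le H+(I-H)_+$ and $|T_\lambda-T|\le\operatorname{diam}\Omega$. This proves (4.1). Finally, under (3.1),

$$
d_k(T_\sharp\mu_s,\mu_t^K)=\Bigl\|\sum_i(G_i(d)-w_i)\,k(z_i,\cdot)\Bigr\|\le\kappa\sum_i|G_i(d)-w_i|\le\kappa\sqrt K\,\epsilon. \qquad∎
$$

**Proof of Corollary 4.2.** If $\tau\ge1$, take expectations in (4.1). In general, choose $\lambda_N\in(0,1)$ with $C_0\omega(\lambda_N)\le\kappa/\sqrt N$, and set $C_1=2\kappa e^{1/\lambda_N}$. For $\lambda\le\lambda_N$, take expectations in (4.1) again. For $\lambda>\lambda_N$, use $d_k\le2\kappa\le C_1e^{-1/\lambda}$. ∎

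### A.3 Proof in Section 4.2

Let $\mathcal C$ be the class of subsets of $\Gamma$ defined by $K-1$ affine inequalities, strict or not. It contains every cell, and its Vapnik–Chervonenkis dimension is bounded in terms of $n$ and $K$. Put $\nu_N=\sqrt N(\mu_s^N-\mu_s)$. We use two standard facts about such classes [10, Theorems 2.5.2, 2.6.4 and 2.14.1]. The first is the maximal inequality

$$
\mathbb E\sup_{A\in\mathcal C}\nu_N(A)^2\le C(n,K). \tag{A.2}
$$

The second is asymptotic equicontinuity: for every sequence $\delta_N\to0$,

$$
\sup\bigl\{|\nu_N(A)-\nu_N(B)|:\ A,B\in\mathcal C,\ \mu_s(A\triangle B)\le\delta_N\bigr\}\to0\quad\text{in probability}. \tag{A.3}
$$

**Proof of Proposition 4.3.** Put $\beta(d)=\sum_i\nu_N(V_i(d))\,k(z_i,\cdot)$. By (4.2),

$$
d_k(T_\sharp\mu_s,\mu_t^K)\le\|\beta(d)\|/\sqrt N+\kappa\sqrt K\,\epsilon .
$$

Since $\|\beta(d)\|\le K\kappa\sup_{\mathcal C}|\nu_N|$, part (i) follows from (A.2).

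For (ii), we first show that $G=w$ has at most one solution, by the usual comparison argument for reflectors (compare [5]). Suppose that $d\ne d'$ are solutions. After exchanging them if necessary, $S=\{i:d_i'>d_i\}$ is nonempty, and $1\notin S$. Let $\psi=\min_{i\in S}f_i-\min_{j\notin S}f_j$, and define $\psi'$ in the same way from $d'$. Then $\psi<\psi'$ everywhere, and

$$
\mu_s(\psi<0)=\mu_s(\psi'<0)=\sum_{i\in S}w_i\in(0,1). \tag{A.4}
$$

Thus $\psi+\psi'$ takes both signs on the connected support of $\mu_s$, and so vanishes at some point of it. The open set $\{\psi<0<\psi'\}$ contains this point and therefore has positive mass. This contradicts (A.4).

Now take any sequence of random vectors $d$ satisfying (4.2), with $N\to\infty$ and $\epsilon\to0$. By (A.2), $G(d)-w\to0$ in probability. Since ties are null, the indicators of the cells are continuous in $L^1(\mu_s)$ as functions on the compact set of admissible vectors. Hence $G=w$ almost surely has a solution $d^*$, which is unique and depends only on the design. Compactness and uniqueness also give

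$$
d-d^*\to0,\qquad \mu_s\bigl(V_i(d)\triangle V_i(d^*)\bigr)\to0\qquad\text{in probability}. \tag{A.5}
$$

By (A.3), $\|\beta(d)-\beta(d^*)\|\to0$ in probability. By (A.2), it also tends to $0$ in mean. Since $d^*$ is independent of the rays,

$$
\mathbb E\|\beta(d^*)\|^2=\mathbb E\Bigl[\sum_iw_ik(z_i,z_i)-\|m(\mu_t^K)\|^2\Bigr]=:\kappa_0^2<\kappa^2 .
$$

The inequality is strict because $m(\mu_t^K)\ne0$ by assumption (A2).

Fix $C_3\in(\kappa_0,\kappa)$. As the sequence was arbitrary, there are $N_0$ and $\epsilon_0>0$ such that $\mathbb E\|\beta(d)\|\le C_3$ whenever $N\ge N_0$ and $\epsilon\le\epsilon_0$. For $\epsilon>\epsilon_0$, use $d_k\le2\kappa\epsilon/\epsilon_0$. This proves (4.3) with $C_2=\max\{\kappa\sqrt K,\,2\kappa/\epsilon_0\}$.

To obtain (1.1), repeat the proof of Corollary 4.2, choosing $\lambda_N$ so that $C_0\omega(\lambda_N)\le(\kappa-C_3)/\sqrt N$. ∎

### A.4 Proof in Section 5

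**Proof of Theorem 5.1.** By (5.1), $f_1(0)=f_2(0)=7/5$ and $f_1'(0)=-f_2'(0)=7/25$. Consider the segment of triples

$$
\xi_s=\bigl((0,1),\ 7/5,\ (7s/25,0)\bigr),\qquad |s|\le1 .
$$

At $\xi_s$, formula (2.1) gives $y=(10s,\,s^2-25)/(s^2+25)$. The ray therefore lands at

$$
Y(s)=\frac{24s}{25-s^2},
$$

which increases strictly from $-1$ to $1$.

We have $|\rho_\lambda-\min(f_1,f_2)|\le\lambda\log2$ and

$$
\rho_\lambda'=\frac{f_1'+f_2'}2-\frac{f_1'-f_2'}2\tanh\frac{f_1-f_2}{2\lambda}. \tag{A.6}
$$

For small $\theta_0$ and $\lambda$, the triple $(x,\rho_\lambda,\nabla\rho_\lambda)$ is thus uniformly close to the segment. Hence $T_\lambda$ is defined on $\Gamma$ and takes values in $[-3/2,3/2]\subset\Omega$. Moreover, (A.6) shows that for each fixed $t\in\mathbb R$,

$$
T_\lambda(\lambda t)\to Z(t):=Y\bigl(-\tanh(7t/25)\bigr)\in(-1,1)\qquad(\lambda\to0).
$$

Define $a$ and $v$ as in the proof of Theorem 4.1. Here

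$$
v(z)=\cosh z-\frac{\sinh2z}{2z}=\sum_{j\ge1}\Bigl(1-\frac{4^j}{2j+1}\Bigr)\frac{z^{2j}}{(2j)!}.
$$

Every coefficient is negative, so $v(z)>v(1)=v(-1)$ for $|z|<1$. Since $T=\pm1$, the substitution $\theta=\lambda t$ gives

$$
\frac{\langle a,v\rangle}{\lambda}=\frac1{2\theta_0}\int_{|t|\le\theta_0/\lambda}\bigl[v(T_\lambda(\lambda t))-v(1)\bigr]\,\mathrm dt\ \longrightarrow\ \frac1{2\theta_0}\int_{\mathbb R}\bigl[v(Z(t))-v(1)\bigr]\,\mathrm dt>0 .
$$

The limit follows by dominated convergence. Indeed, (5.1) gives $\tau=|f_1-f_2|\ge c'|\theta|$ for some $c'>0$, so Lemma 3.1 bounds the integrand in absolute value by $Ce^{-c'|t|}$. Since $T_\sharp\mu_s=\mu_t^K$, the Cauchy–Schwarz inequality yields, for small $\lambda$,

$$
d_k(\mu_{\rm GOAS},\mu_t)=\|a+v\|\ge\|v\|+\frac{\langle a,v\rangle}{\|v\|}\ge\|v\|+c\lambda .
$$

This is (5.2).

Suppose that (1.1) held with uniform constants. Letting $N\to\infty$ and $\epsilon\to0$ at fixed $\lambda$ would give $c\lambda\le2C_1e^{-1/\lambda}$, which is false for small $\lambda$.

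Finally, let $d_2$ be chosen to satisfy (3.1) or (4.2) with $\epsilon<1/2$. Both cells are then nonempty, so $f_1=f_2$ somewhere on $\Gamma$. For small $\theta_0$ this forces $d_2$ to be close to $7/4$, and $T_\lambda(\Gamma)\subset\Omega$ follows as before. As $N\to\infty$ and $\epsilon\to0$, the argument for (A.5) gives $d_2\to7/4$ in probability under either test. At fixed $\lambda$, the map $T_\lambda$ depends continuously on $d_2$, uniformly on $\Gamma$. The left side of (1.1) therefore converges to its value at $d_2=7/4$, and the same contradiction results. ∎
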